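# METRIC REGULARITY WITHOUT ISOLATED SOLUTIONS FOR LIPSCHITZIAN VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metrically regular system of $n$ equations in $n$ unknowns is known to have isolated solutions if its data are Lipschitzian and directionally differentiable. We show that Lipschitz continuity alone is not enough when $n\ge3$. For every $\varepsilon>0$ we construct a Lipschitzian and globally metrically regular mapping of $\mathbb R^n$ onto itself, equal to the identity outside a cube, whose zero set has Hausdorff dimension greater than $n-\varepsilon$. Dimension $n$ cannot occur. This answers in the negative the question of whether Lipschitz quotient mappings of $\mathbb R^n$ onto itself are discrete. It also yields, for $n\ge3$, generalized equations with linear bases and maximal monotone fields whose solution maps are globally Lipschitzian but not strongly regular, even at a unique solution with identity Jacobian. The fields are not claimed to be subdifferentials.

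*Keywords:* Variational analysis; Parametric generalized equations; Metric regularity and strong regularity; Lipschitzian stability; Lipschitz quotient mappings; Branched coverings

## 1 Introduction

We consider parametric *generalized equations*

$$0\in f(x,y)+Q(y),\tag{1.1}$$

where the parameter $x$, the decision variable $y$, and the values of the *base* $f$ and the *field* $Q$ all lie in $\mathbb R^n$. The associated *solution map* is

$$S(x):=\{y\in\mathbb R^n\mid 0\in f(x,y)+Q(y)\}.\tag{1.2}$$

For smooth bases with surjective derivative in $x$ and closed-graph fields, Aragón Artacho and Mordukhovich [1, Corollary 5.4] proved that $S$ is Lipschitz-like exactly when the partial linearization of (1.1) is metrically regular. Their results on the failure of metric regularity [1, Section 4] rest on a theorem of Kenderov [12], by which a Lipschitz-like *monotone* mapping is single-valued. Together these facts raise a question: *how large can the values of a Lipschitz-like solution map be when there are as many equations as unknowns?*

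The question is already present for linear bases and monotone fields. Let $F\colon\mathbb R^n\to\mathbb R^n$ have Euclidean Lipschitz constant at most $\mu$, and put

$$f(x,y):=-x-\mu y,\qquad Q(y):=F(y)+\mu y.\tag{1.3}$$

Then $Q$ is maximal monotone and $S=F^{-1}$. So we are asking whether a Lipschitzian, metrically regular mapping of $\mathbb R^n$ into itself has isolated zeros.

The known results point toward a positive answer. For variational inequalities over convex polyhedra, Dontchev and Rockafellar [4] showed that the Lipschitz-like property implies local uniqueness; see [18] for recent work on definable subdifferentials. Fusek [6] proved that the zeros of $F$ are isolated if $F$ is also directionally differentiable; see also [13].

In Banach space theory, Lipschitzian and globally metrically regular mappings are called *Lipschitz quotients*. Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [2] proved that Lipschitz quotients of the plane onto itself have discrete fibers, and the fibers are in fact finite [11]. Csörnyei [3] constructed a Lipschitz quotient from $\mathbb R^3$ onto $\mathbb R^2$ with a fiber containing a plane. For equal dimensions $n\ge3$ the discreteness problem has, to our knowledge, remained open; see [2, 7, 8]. We solve it as follows.

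**Theorem 1.1. (Metrically regular mappings with large zero sets.)** *Let $n\ge3$ and $\varepsilon>0$. There are a Lipschitz continuous mapping $F\colon\mathbb R^n\to\mathbb R^n$, equal to the identity outside a cube, and a constant $\kappa>0$ such that*

$$d\big(y,F^{-1}(x)\big)\le\kappa\|F(y)-x\|\quad\text{for all }x,y\in\mathbb R^n,\tag{1.4}$$

*while $F^{-1}(0)$ contains a Cantor set of Hausdorff dimension greater than $n-\varepsilon$.*

The main task is to find one noninjective Lipschitzian mapping of $\mathbb R^3$ that satisfies (1.4) and is the identity outside a cube. Piecewise linear candidates have folds, where they are not open. We repair a fold at one scale by bringing other sheets of the mapping close to it. Creating these sheets produces new folds, so the repair must be repeated indefinitely, and the difficulty is to keep all constants uniform.

Several ideas come from earlier work. Nondiscrete open mappings of manifolds of dimension at least three were constructed, without Lipschitzian estimates, by Wilson [22] and Walsh [21]. Constructions with sheets and branch sets under metric control appear in Rickman [19] and Heinonen and Rickman [8]. We obtain uniform constants with the help of the Nash–Kuiper theorem [14].

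The paper is arranged as follows. Section 2 collects preliminaries. Section 3 introduces model neighborhoods of folds, called zones. Section 4 proves that each zone can be replaced by finer ones with uniform bounds. Section 5 iterates this step, proves Theorem 1.1, and returns to (1.1).

We use the maximum norm $\|\cdot\|$. Cubes and boxes are closed and parallel to the axes. The *depth* of a point in a cube is its distance to the boundary of that cube. The third coordinate of $\mathbb R^3$ is called vertical, and PL means piecewise linear.

## 2 Basic Definitions and Preliminaries

A mapping satisfying (1.4) is *globally metrically regular*. For continuous $F$, this is equivalent to surjectivity together with

$$F^{-1}(x')\subset F^{-1}(x)+\kappa\|x-x'\|\mathbb B\quad\text{for all }x,x',$$

where $\mathbb B$ is the closed unit ball. System (1.1) is *strongly regular* at a solution pair $(\bar x,\bar y)$ if $S$ has a single-valued Lipschitzian localization around it.

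The first lemma is an approximate form of the standard descent criterion for metric regularity; cf. [10].

**Lemma 2.1. (Descent criterion.)** *Let $F\colon\mathbb R^n\to\mathbb R^n$ be continuous, and let $C,\varepsilon>0$. Suppose that for every $y$ and every unit vector $u$ there are $t\in(0,\varepsilon]$ and $y'$ with*

$$\|y'-y\|\le Ct,\qquad\|F(y')-F(y)-tu\|\le t/2.\tag{2.1}$$

*Then for all $x,y_0$ there is $y$ with $\|F(y)-x\|\le\varepsilon$ and $\|y-y_0\|\le3C\|F(y_0)-x\|$.*

*Consequently, a uniform limit of mappings satisfying this hypothesis with a fixed $C$ and with $\varepsilon\to0$ satisfies* (1.4) *with $\kappa=3C$.*

*Proof.* Let $y$ minimize the coercive function $\|F(\cdot)-x\|+\|\cdot-y_0\|/(3C)$. Comparison with $y_0$ gives the bound on $\|y-y_0\|$. If $\|F(y)-x\|>\varepsilon$, apply (2.1) with $u$ pointing from $F(y)$ to $x$. The function then decreases by at least $t/2-t/3$, a contradiction. The last assertion follows by taking a convergent subsequence of the points $y$. $\square$

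A PL mapping has *distortion at most $C$* if, for some locally finite triangulation, all its linear parts $A$ satisfy $\|A\|,\|A^{-1}\|\le C$. It is *coherent* at an interior point of its domain if the determinants on the simplices containing that point have the same sign.

**Lemma 2.2. (Coherent points.)** *Let $F$ be PL near $y$, with distortion at most $C$, and coherent at $y$. For each unit vector $u$ there is $w$ with $\|w\|\le C$ and $F(y+tw)=F(y)+tu$ for all small $t\ge0$.*

*Proof.* Near $y$ we have $F(y+w)=F(y)+A(w)$, where $A$ is positively homogeneous and $\|A(w)\|\ge\|w\|/C$. Thus $A$ is proper. Its degree is nonzero by coherence, so $A$ is surjective. $\square$

We use the following classical facts; see [9, 16, 20].

**Proposition 2.3. (Moving balls.)**

(i) *Two orientation-preserving PL embeddings of a finite disjoint union of $3$-balls into the interior of a PL $3$-ball differ by a PL homeomorphism supported in that interior. The smooth analogue holds in every dimension $n\ge2$.*

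(ii) *Every PL $2$-sphere in $\mathbb R^3$ bounds a PL ball. Every PL homeomorphism between the boundaries of two PL balls extends to the balls.*

(iii) *Let $D,B$ be PL $3$-balls, and let $T\subset\partial D$ be a PL disc. Suppose that PL embeddings $e_0,e_1\colon D\to B$ agree on $T$ and satisfy $e_i^{-1}(\partial B)=T$. Then $e_1=\psi e_0$ for a PL homeomorphism $\psi$ of $B$ that fixes $\partial B$ pointwise.*

For (iii), define $\psi$ on $e_0(D)\cup\partial B$ as required. The closures of $B\setminus e_i(D)$ are balls, so (ii) completes the definition.

The next lemma places a thin collar of a cube in an arbitrarily small region. Its distortion bound does not depend on the size of that region.

**Lemma 2.4. (Crumpled collars.)** *There is an absolute constant $K$ with the following property. For each $\beta>0$ there are $\eta\in(0,1/4)$ and an orientation-preserving PL embedding*

$$\Phi\colon\{y\in[0,1]^3\mid \operatorname{depth}y\le\eta\}\to[-\beta,\beta]^3$$

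*of distortion at most $K$ that sends the points of positive depth into the unbounded component of $\mathbb R^3\setminus\Phi(\partial[0,1]^3)$.*

*Proof.* By the Nash–Kuiper theorem [14], the Euclidean unit sphere $\mathbb S^2$ has a $C^1$ isometric embedding into $(-\beta,\beta)^3$. Approximate it in $C^1$ by a smooth embedding $v$ with outer unit normal $\nu$. For small $\eta$, the mapping $(\omega,t)\mapsto v(\omega)+t\nu(\omega)$ embeds $\mathbb S^2\times[0,\eta]$ into the same cube, with derivatives close to isometries.

Compose it with the mapping that assigns to $y$ its direction from the center of $[0,1]^3$ and its depth. On each of the six pieces of the collar, the composition is smooth, and its derivative and inverse derivative have absolute bounds. Whitehead's secant approximation [17, Sections 8–9] gives a PL embedding that is simplexwise $C^1$-close to it. Change its sign if necessary. $\square$

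## 3 Model Neighborhoods of Folds

A *sheet* is a copy of a region in $\mathbb R^3$, and $\pi$ always denotes the projection of sheets to $\mathbb R^3$. A *slit* is a horizontal rectangle, or the graph of a PL function over one.

To *cross-glue* two sheets along a common slit, cut both along it and glue the upper side of each cut to the lower side of the other. A lifted path changes sheets when it crosses the slit. Along the edges of the slit that are interior to the sheets, $\pi$ is a two-fold branched covering. We call these *branch edges*.

Define the *tile*, the *head*, and the *stem* by

$$P:=[-8,8]^2\times\{0\},\qquad H:=[-10,10]^2\times[-2,2],\qquad D:=[-1,1]^2\times[2,4],$$

and let $T$ be the bottom face of $D$. Let $\Lambda$ consist of a first sheet $D$ and a second sheet $H\cup D$, cross-glued along $[0,1]\times[-1,1]\times\{3\}$. The two copies of $D$ form a ball, to which $H$ is attached along a disc. Hence $\Lambda$ is a PL ball. Fix a PL homeomorphism $\theta\colon D\to\Lambda$ that maps $T$ identically onto its copy in the first sheet.

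For $L\in32\mathbb N$, put

$$\Sigma:=\partial[0,L]^3,\qquad A_L:=\{y\in[0,L]^3\mid\operatorname{depth}y\le2\}.$$

Divide $\Sigma$ into squares of side $16$. For each square fix a rigid motion that takes $P$ onto it and takes the upward direction to the inner normal. Using these motions, attach to $A_L$ one copy of $\Lambda$ per tile, along the first copy of $T$. All the attached copies are separate. Denote the resulting manifold by $Z_L$, and put $\Gamma:=\partial Z_L\setminus\Sigma$.

Attaching the boxes $D$ instead gives a polyhedron $W_L\subset[0,L]^3$. The copies of $\theta$, together with the identity of $A_L$, define a PL homeomorphism $\theta_L\colon W_L\to Z_L$.

Lengths and derivatives on $Z_L$ are measured through $\pi$, and $d$ is the resulting path metric. The distortion of $\theta_L$ is bounded independently of $L$. Moreover,

$$\text{for }z\in\Sigma,\ \|u\|=1\ \text{ there is }z'\in Z_L\text{ with }\ \pi(z')=\pi(z)+u,\ \ d(z,z')\le30.\tag{3.1}$$

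Indeed, go from $z$ to the branch edge over its tile, and from there into the head.

The next definition involves a mapping $\Phi$ from Lemma 2.4 and an integer $L_1\ge4/\eta$. Both are fixed once in Section 4.

**Definition 3.1. (Zones.)** *A ZONE of scale $r>0$ for a mapping $F$ is a set $U=\chi(Z_L)\subset\mathbb R^3$, where $L\ge L_1$ and, for some $a,b\in\mathbb R^3$,*

$$\chi\theta_L(y)=a+rL\,\Phi(y/L)\ \text{ on }W_L,\qquad F\chi=b+r\pi\ \text{ on }Z_L.\tag{3.2}$$

*Its FOLD is $\Sigma(U):=\chi(\Sigma)$, and we write $\Gamma(U):=\chi(\Gamma)$.*

*The cube $[0,1]^3$ also counts as a zone of scale $1$ for the identity mapping, with $\chi=\pi=\mathrm{id}$, $\Sigma=\emptyset$, and $\Gamma=\partial[0,1]^3$.*

The distortion of $\chi/r$ is at most an absolute constant $K_1$, whichever $\Phi$ is taken from Lemma 2.4.

We need a local operation that produces the model $\pi\theta$. Put

$$H^+:=[-11,11]^2\times[-3,5],\qquad D^+:=[-2,2]^2\times[2,7].$$

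Let $\Lambda^+$ be the PL ball obtained by cross-gluing a first sheet $D^+$ and a second sheet $H^+\cup D^+$ along $\Delta:=[0,2]\times[-2,2]\times\{6\}$.

**Lemma 3.2. (Local replacement.)** *There is a PL mapping $g\colon\Lambda^+\to H^+\cup D^+$ with positive determinants such that $g=\pi$ on $\partial\Lambda^+$ and $g=\pi\theta$ on the copy of $D$ in the first sheet.*

*Proof.* Take a PL homeomorphism $h$ of $D^+$ that fixes $\partial D^+$, preserves vertical lines, and carries $[-1,1]^2\times\{6\}$ to $[-1,1]^2\times\{3\}$. Extend it by the identity. Applying $h$ in both sheets gives a homeomorphism $\tilde h\colon\Lambda^+\to\Lambda'$, where $\Lambda'$ consists of the same sheets cross-glued along $h(\Delta)$. We have $\pi\tilde h=h\pi$.

The set $h(\Delta)\cap(H\cup D)$ is the slit of $\Lambda$. Thus $\Lambda'$ contains $\Lambda$, which meets $\partial\Lambda'$ exactly in the first copy of $T$. By Proposition 2.3(iii), there is a PL homeomorphism $\psi$ of $\Lambda^+$ that fixes the boundary and equals $\tilde h^{-1}\theta$ on the first copy of $D$. Since $h$ fixes $\pi(\partial\Lambda^+)$, the mapping $g:=h\pi\psi$ has the required properties. $\square$

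## 4 Refinement of Zones with Uniform Bounds

The following theorem is the main step of the construction.

**Theorem 4.1. (Refinement.)** *One can choose $\Phi$, $L_1$, and $C\ge1$ so that the following holds. Let $U$ be a zone of scale $r$ for $F$. Then there are:*

- *a continuous mapping $F'\colon U\to F(U)$ with $F'=F$ on $\partial U$;*
- *a family of disjoint zones for $F'$, called the CHILDREN of $U$, which have scales at most $r/2$ and form a locally finite family in $U\setminus\Gamma(U)$.*

*They satisfy these assertions:*

(i) *$F'$ is PL on $U\setminus\Gamma(U)$, with distortion at most $C$.*

(ii) *If $\Sigma(U)$ is nonempty, it is the fold of a child. The mapping $F'$ is coherent at every interior point of $U$ that is not on the fold of a child.*

(iii) *Put $J(y):=F'(U')$ if $y$ lies in a child $U'$, and $J(y):=\{F'(y)\}$ otherwise. For all $y\in U$ sufficiently close to $\Gamma(U)$,*

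$$J(y)\subset F(y)+\tfrac r2\,d(\chi^{-1}(y),\Gamma)\,\mathbb B.$$

(iv) *There are two disjoint open subsets of $U$, meeting no child, that $F'$ maps affinely and with negative determinants onto the same nonempty open set.*

*Proof.* Rescale so that $r=1$ and $F\chi=\pi$, and write $Z$ for the domain of $\chi$. We choose $\varepsilon_0$ in Step 2, then $\Phi$ in Step 3, then $L_1$ in Steps 5 and 6, and $C$ last. None of these choices depends on $U$ or $L$.

**Step 1: Whitney cells.** The manifold $Z$ is a union of unit cubes on which $\pi$ is an isometry. Put

$$N:=2^{12},\qquad \ell_0:=1/N,\qquad\varrho:=\min\{1,d(\cdot,\Gamma)\}.$$

A *cell* is a maximal dyadic subcube $R$ of one of these unit cubes whose side satisfies $N\ell(R)\le\min_R\varrho$. The cells form a locally finite cover of $Z\setminus\Gamma$, and

$$N\ell(R)\le\varrho\le(2N+2)\ell(R)\quad\text{on }R.\tag{4.1}$$

Hence a cell within distance $200\ell(R)$ of $R$ has side between $\ell(R)/2$ and $2\ell(R)$. The side equals $\ell_0$ for cells of $A_L$ at depth at most $1$, and for cells of a head that project into the $1$-neighborhood of its tile.

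Call two cells, possibly equal, *neighbors* if their distance is at most $100$ times the larger side. Call them neighbors also if both sides are at least $\ell_0/2$ and their distance is at most $100$. The sides of neighbors differ by a factor of at most $2$, and the number of neighbors of a cell is uniformly bounded.

Data attached to cells are *of finite type* if, after each cell is rescaled to the unit cube, they run through a finite list independent of the zone. The arrangement of the neighbors of a cell is of finite type, since it consists of boundedly many dyadic cubes of comparable sizes.

Each choice below involves boundedly many objects per cell and depends only on earlier data at nearby cells. It can therefore be made of finite type. To do so, color the cells with a fixed number of colors so that distinct neighbors have different colors. Treat one color at a time, and repeat the same choice whenever the same rescaled situation recurs. All choices are made this way. Positive relative distances and distortions of PL mappings are then bounded uniformly.

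**Step 2: new sheets.** Attach $m:=10^{10}$ indices $j$ to every cell. Give them labels $t_j$ from a fixed finite subset of $\mathbb N$, so that distinct indices of neighboring cells have distinct labels. Put $a_j:=10^{-t_j-2}$.

For an index $j$ of a cell $R$ of side $\ell$, let $O_j$ be the cube concentric with $\pi(R)$ of half-side $(10+a_j)\ell$. Let $z_j\in R$ project to the lowest corner of $\pi(R)$ plus $(\frac13+a_j)\ell\,(1,1,1)$. For indices of neighboring cells we have:

> **(G)** The face planes of different cubes $O_j$ are distinct from each other and from those of $\Sigma$. The points $\pi(z_j)$ are distinct and lie on none of these planes.

Indeed, the planes are displaced from a common dyadic grid by the small numbers $\pm a_j\ell$. These are different because no nontrivial power of $10$ is a power of $2$. The assertions about the points follow in the same way from the offsets $\frac13+a_j$.

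Let $B_j\subset R$ be the cube centered at $z_j$ of half-side $\varepsilon_0\ell$. By (G) and finite type, we can fix $\varepsilon_0<1/100$ so that, for neighboring cells, the cubes $\pi(B_j)$ remain disjoint from each other and from the planes in (G) even when doubled. Let $\Delta_j$ be the horizontal square centered at $z_j$ of half-side $\varepsilon_0\ell/2$.

Glue two copies $O_j^+,O_j^-$ of $O_j$ along their boundaries to form a $3$-sphere. Cross-glue $O_j^+$ with $Z$ along $\Delta_j$. Doing this for every $j$ turns $Z\setminus\Gamma$ into an oriented PL manifold $\widehat Z$. Its projection $\pi$ reverses orientation exactly on the sheets $O_j^-$.

A sphere cut along a slit is a ball, and $B_j$ cut along $\Delta_j$ is a spherical shell. Thus each $B_j$ has been replaced by a PL ball $\widehat B_j$ with the same boundary.

**Step 3: a new chart.** Put $\beta:=\varepsilon_0/(100K_1)$, and fix $\Phi$ and $\eta$ by Lemma 2.4. Let $s_j\le21\ell$ and $o_j$ be the side and the lowest corner of $O_j$. The *core* of $\widehat B_j$ is the ball formed by $O_j^-$ and the points of depth at most $\eta s_j$ in $O_j^+$. By Proposition 2.3(ii), the mapping

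$$y\mapsto s_j\Phi\big((y-o_j)/s_j\big)\tag{4.2}$$

on this collar extends to an orientation-preserving PL embedding of the core into a cube of half-side $\beta s_j$.

We claim that there is a PL homeomorphism $\widehat\chi\colon\widehat Z\to U\setminus\Gamma(U)$ of uniformly bounded distortion that equals $\chi$ outside the balls $\widehat B_j$ and equals a translate of (4.2) on each of these collars.

On $B_j$ the mapping $\chi$ is locally affine off a bounded number of planes, and its linear parts belong to a finite set. Both the bound and the set depend only on $\Phi$ and $\theta$. Divide the concentric half of $B_j$ by a sufficiently fine fixed grid. Then $\chi$ is affine on some grid cube $B'$.

Since $\chi$ has distortion at most $K_1$, the set $\chi(B_j)$ contains the cube $B''$ of half-side $\varepsilon_0\ell/(2K_1)$ centered at the image of the center of $B'$. For a fine enough grid, $\chi(B')\subset\operatorname{int}B''$.

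Choose a PL homeomorphism $\widehat B_j\to B_j$ that fixes the boundary and sends the core into $B'$, and compose it with $\chi$. The core now lies in $\operatorname{int}B''$. By the choice of $\beta$, a translate of the extended embedding (4.2) also has its image there. Proposition 2.3(i) carries the first embedding to the second by a homeomorphism supported in $B''$. Both auxiliary homeomorphisms are of finite type, which proves the claim.

**Step 4: routes to branch edges.** The *folds* of $\widehat Z$ are $\Sigma$ and the surfaces $\partial O_j$. Their *own sheets* are $A_L$ and $O_j^+$, respectively.

For each point $p$ of a fold we choose a cell $R(p)$, called its *supplier*. For each index $k$ of $R(p)$ we also choose a polygonal *route* starting at $\pi(z_k)$, together with two lifts in the sheets as they were before cutting. There are three cases. In the first two, $\ell$ is the side of the cell of $j$, $c$ is the center of $O_j$, and $p':=c+0.7(p-c)$.

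(A) Suppose that $p\in\partial O_j$ and $d(z_j,\Sigma)>20\ell$. Segments of length at most $20\ell$ issuing from $\pi(z_j)$ lift to $Z$ from $z_j$, because their lifts cannot reach $\partial Z$. Lift the segment to $p'$, and let $R(p)$ contain the endpoint.

Join $z_k$ to this endpoint inside $R(p)$, and follow the lifted segment back to $z_j$. Perturb this path off the branch edges of $Z$. Its projection is the route. The first lift lies in $O_j^+$, and the second is the path itself.

(B) Suppose that $p\in\partial O_j$ and $d(z_j,\Sigma)\le20\ell$. Then $z_j\in A_L$ and $\ell=\ell_0$. Take a tile within $20\ell$ of $z_j$, and let $z_j'$ be the point of its head over $\pi(z_j)$. Proceed as in (A), with $z_j'$ in place of $z_j$.

Then prolong the route from $\pi(z_j)$ straight to $(0,0,1)$ and vertically to $(0,0,3)$, in the coordinates of the tile. Lift this prolongation to $Z$ from $z_j$ and from $z_j'$. These two lifts first meet at their endpoint, which lies on a branch edge.

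(C) Suppose that $p\in\Sigma$. Choose $p'$ of depth $3\ell_0$ with $\|p-p'\|=3\ell_0$. Let $R(p)$ be a cell over $p'$ in the head of a tile containing $p$. The route goes from $\pi(z_k)$ to $(0,0,1)$ and then to $(0,0,3)$. Its first lift starts in $A_L$, and its second starts at $z_k$. Again they first meet on a branch edge.

Write $\ell':=\ell(R(p))$. In (A) and (B) we have $\ell/2\le\ell'\le2\ell$ and $\|p-p'\|\le3.01\ell$, and $p'$ has depth at least $3\ell$ in $O_j$. Hence in all three cases:

> **(S)** The cube $\pi(R(p))$ lies within $8\ell'$ of $p$, at depth at least $\ell'/2$ in the own sheet of the fold. The point $p$ has depth greater than $3\ell'$ in $O_k$ for each index $k$ of $R(p)$.

Only boundedly many routes per cell are needed, and we take them of finite type. Note also that $O_j\subset\pi(Z)$, by lifting segments in case (A) and by using the head in case (B). Therefore

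$$\pi(\widehat Z)\subset\pi(Z).\tag{4.3}$$

**Step 5: reserved boxes.** Let $L_1\in32\mathbb N$ be large, with $L_1\ge4/\eta$. Give the fold $\partial O_j$ the scale $\lambda:=s_j/L_1$, and give $\Sigma$ the scale $\lambda:=16\ell_0/L_1$. In the own sheets of these folds consider, respectively, the polyhedra

$$o_j+\lambda W_{L_1}\qquad\text{and}\qquad\lambda W_{L/\lambda}.\tag{4.4}$$

They divide the folds into *small tiles* $\sigma(P)$, where each $\sigma$ is a similarity of ratio $\lambda$. Assign each small tile to the supplier of its center.

Fix a supplier of side $\ell'$, and put $\delta:=1000\ell'/L_1$. Its small tiles satisfy $10\ell'/L_1\le\lambda\le41\ell'/L_1$, so the boxes $\sigma(H^+)$ have diameter less than $\delta$. The folds $\partial O_j$ that it supplies belong to mutually neighboring cells.

By (G), for large $L_1$ a set of diameter $3000\delta$ meets at most three face planes of the supplied folds, one in each direction. It therefore meets fewer than $m$ of the small tiles assigned to this supplier. By greedy coloring, we can give each such tile an index $k$ of the supplier so that boxes $\sigma(H^+)$ with the same index are more than $1000\delta$ apart.

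The copy of $\sigma(H^+)$ in $O_k^+$ is the *reserved box* of the tile. For large $L_1$, it has depth at least $2\ell'$ by (S), and it misses $\pi(B_k)$ by Step 2. The reserved boxes are pairwise disjoint in $\widehat Z$.

In the own sheet of each small tile we also take the box $\sigma([-2,2]^2\times[2,5])$. These boxes are disjoint from each other and from all reserved boxes, and they lie at depth at most $5\lambda$.

**Step 6: disjoint tubes.** For each small tile we construct a polygonal arc $\gamma$ from $q:=\sigma(0,0,5)$ with two lifts in $\widehat Z$. The lifts start in the two boxes of Step 5 and meet only at their common endpoint on a branch edge.

First follow the segment from $q$ to $\pi(z_k)$, with one lift in the own sheet and the other in $O_k^+$. Inside $\pi(B_k)$, alter the path so that it crosses $\Delta_k$ exactly once. This moves the second lift to $Z$. Then follow the route from Step 4, with the following adjustments.

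- In case (A), stop on an edge of $\Delta_j$, where the two lifts meet.
- In case (B), cross $\Delta_j$ once. This moves the first lift to $A_L$. Then continue to the branch edge of $Z$.
- In case (C), the route already ends on a branch edge of $Z$.

Apart from these prescribed visits, the lifts must avoid the cubes around slits and the reserved boxes on the two sheets in use. Consider the projections of these obstacles. The cubes around slits are separated from each other and from the reserved boxes by Step 2. A reserved box meets at most one reserved box of the other sheet, by the separation in Step 5. Replace each intersecting pair by its bounding box, of diameter at most $3\delta$. The obstacles are now disjoint boxes, and we divert the path closely around each one that it meets.

These diversions preserve the lifts. A diversion around $\pi(B_i)$ stays in the doubled cube, away from the relevant face planes and from the projected branch edges of $Z$. A diversion around reserved boxes has size $O(\ell'/L_1)$. For large $L_1$, this is smaller than the clearance of the relevant part of the route from the branch edges of $Z$ and from the folds.

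It remains to check the initial segment, which starts close to a fold. By (S) and the concavity of depth, its point at distance $t$ from $q$ has depth at least $5\lambda+t/20$ in the own sheet. Every obstacle other than the tile's own reserved box is at distance at least $900\delta$ from $q$. So the diverted path has depth greater than $5\lambda$ after leaving $q$. In particular, it does not return to either of its initial boxes.

Now perturb the paths into general position, keeping their initial points fixed. Make their endpoints distinct interior points of the branch edges, reached transversally. Since the dimension is three, the paths become simple arcs, and arcs assigned to neighboring cells share at most their initial points. Arcs assigned to other pairs of cells have lifts in disjoint parts of $\widehat Z$, by the definition of neighbors. Thus the compact sets formed by the two boxes and the two lifts are disjoint for different small tiles.

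Prolong each $\gamma$ slightly beyond its endpoint and thicken it to a thin PL tube. Let the tube widen near its start to the square $\sigma([-2,2]^2\times\{5\})$. This gives an orientation-preserving PL local embedding $\tau\colon H^+\cup D^+\to\mathbb R^3$ such that:

- $\tau=\sigma$ on $H^+$;
- $\tau$ maps $[-2,2]^2\times[5,7]$ homeomorphically onto the tube;
- $\tau$ maps $\{0\}\times[-2,2]\times\{6\}$ onto the part of the terminal branch edge that crosses the tube.

Over a sufficiently thin tube, the component of the preimage containing the two lifts is the double cover branched along this segment. Adding the two boxes gives a PL embedding

$$\iota\colon\Lambda^+\to\widehat Z\quad\text{with}\quad\pi\iota=\tau\pi,\tag{4.5}$$

whose first sheet starts in the own sheet of the tile.

The arcs are of finite type, so one relative width serves for all tubes. The balls $\iota(\Lambda^+)$ are then disjoint, locally finite, and of finite type. They meet the collars of depth $2\lambda$ of the folds only in their own bottom faces.

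**Step 7: the new mapping.** With $g$ from Lemma 3.2, define $\Psi:=\tau g\iota^{-1}$ on each ball $\iota(\Lambda^+)$, and $\Psi:=\pi$ elsewhere on $\widehat Z$. By (4.5), these definitions agree on the boundaries of the balls. Put

$$F':=\Psi\widehat\chi^{-1}\ \text{ on }U\setminus\Gamma(U),\qquad F':=F\ \text{ on }\Gamma(U).$$

Then $F'=F$ on $\partial U$, and $F'(U)\subset F(U)$ by (4.3). Assertion (i) follows from Step 3 and finite type.

The children are the $\widehat\chi$-images of the polyhedra (4.4). On each of these polyhedra, $\Psi$ is the identity on the collar and a rescaled copy of $\pi\theta$ on each stem. This is the second condition in (3.2).

The first condition in (3.2) holds at $\partial O_j$ by (4.2), since $s_j=\lambda L_1$. It holds at $\Sigma$ because $\widehat\chi=\chi$ there. Hence the children are zones of scales $\lambda\le1/2$. They are disjoint and locally finite by construction.

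The determinants of $\Psi$ are negative on the sheets $O_j^-$ and positive elsewhere. This proves (ii). Two sheets $O_j^-$ and $O_k^-$ of the same cell have overlapping projections, which gives (iv).

Near $\Gamma$ only case (A) occurs. Let $z=\chi^{-1}(y)$ lie in a cell of side $\ell$ there, and put $\widehat z=\widehat\chi^{-1}(y)$. Then $\|\pi(\widehat z)-\pi(z)\|\le21\ell$. A ball $\iota(\Lambda^+)$ containing $\widehat z$ has a projection of diameter at most $42\ell$. A child containing $y$ has an image of diameter at most $21\ell$. Hence

$$J(y)\subset F(y)+84\ell\,\mathbb B.$$

By (4.1), this proves (iii). It also proves continuity of $F'$ on $\Gamma(U)$. $\square$

**Remark 4.2. (Where dimension three is used.)** Each small tile needs its own piece of a branch edge and its own tube. In $\mathbb R^3$ one edge serves arbitrarily many tiles. Thus $L_1$ can be increased after the sheets and $\Phi$ have been fixed. In the plane the branch set is discrete, and Step 6 fails.

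## 5 Large Solution Sets and Failure of Strong Regularity

We first iterate the refinement.

**Theorem 5.1. (A noninjective metrically regular mapping with compact support.)** *For every $n\ge3$ there is a Lipschitzian, globally metrically regular mapping $F\colon\mathbb R^n\to\mathbb R^n$ that equals the identity outside a cube and maps two disjoint open sets diffeomorphically, with negative Jacobians, onto the same nonempty open set.*

*Proof.* Let $n=3$. Start with $F_0=\mathrm{id}$ and the single zone $[0,1]^3$ of generation $0$. Obtain $F_{k+1}$ from $F_k$ by applying Theorem 4.1 to all zones of generation $k$. Their children form generation $k+1$, with scales at most $2^{-k-1}$.

A continuous mapping that is locally $C$-Lipschitzian on an open set, and agrees with a $C$-Lipschitzian mapping elsewhere, is $C$-Lipschitzian. Apply this to one zone at a time and pass to the pointwise limit. It follows that every $F_k$ is $C$-Lipschitzian. Moreover, for a zone $U$ of generation $j\le k$,

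$$F_k(U)\subset F_j(U),\qquad F_k=F_j\ \text{ on }\partial U.\tag{5.1}$$

Let $\Gamma_k$ be the union of the sets $\Gamma(U)$ over all generations less than $k$. By induction, the zones of generation $k$ are disjoint, miss $\Gamma_k$, and are locally finite off $\Gamma_k$. Also by induction, $F_k$ is locally PL with distortion at most $C$, and coherent, at every point that lies neither on $\Gamma_k$ nor on a fold of generation $k$.

We verify (2.1) for $F_k$, with $\varepsilon=2^{-k}$ and the constant $\max\{C,30K_1\}$. Fix $y$ and a unit vector $u$. At the coherent points just described, Lemma 2.2 applies.

Suppose that $y$ lies on the fold of a zone of generation $k$ and scale $r$. By (3.1) and (3.2), there is $y'$ with

$$F_k(y')=F_k(y)+ru,\qquad\|y'-y\|\le30K_1r.$$

So (2.1) holds with $t=r$.

Suppose finally that $y\in\Gamma(U)$, where $U$ has generation $j<k$. Then $F_j$ is coherent at $y$, and a neighborhood of $y$ meets no other zone of generation $j$. Take $w$ from Lemma 2.2 for $F_j$, and put $y':=y+tw$ with $t>0$ small.

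If $y'\notin\operatorname{int}U$, then $F_k(y')=F_j(y')$. Otherwise the segment from $y'$ to $y$ first meets $\partial U$ in $\Gamma(U)$, and its $F_j$-image has length $t$. Hence $r\,d(\chi^{-1}(y'),\Gamma)\le t$. By (5.1) we have $F_k(y')\in J(y')$, so Theorem 4.1(iii) gives

$$\|F_k(y')-F_j(y')\|\le t/2.$$

Since $F_k(y)=F_j(y)$, condition (2.1) holds in both situations.

By the Arzelà–Ascoli theorem, a subsequence of $(F_k)$ converges uniformly to a Lipschitzian mapping $F$. It is globally metrically regular by Lemma 2.1. It maps $[0,1]^3$ into itself and is the identity elsewhere. The two open sets provided by Theorem 4.1(iv) at the first step are never modified again. This settles the case $n=3$.

For $n>3$, translate this example so that its cube is $[0,1]^2\times[1,2]$, and call it $F^{(3)}$. Use cylindrical coordinates

$$(v,s,\omega)\mapsto(v,s\omega),\qquad v\in\mathbb R^2,\quad s>0,\quad\omega\in\mathbb S^{n-3}.$$

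Let $F$ be $F^{(3)}\times\mathrm{id}$ in these coordinates, and the identity on $\mathbb R^2\times\{0\}$. The coordinates are smooth near a compact set outside which $F$ is the identity. Thus $F$ is Lipschitzian and satisfies (2.1) for all small $t$, with a uniform constant. Lemma 2.1 completes the proof. $\square$

*Proof of Theorem 1.1.* Put $I:=[-1,1]^n$ and fix $s\in(0,1/2)$. Conjugate the mapping from Theorem 5.1 by a homothety so that its cube lies in $\operatorname{int}(sI)$. Then compose it with a diffeomorphism supported in $\operatorname{int}I$ so that the common image of the two open sets contains $sI$.

The resulting mapping has two smooth inverse branches near $sI$, with disjoint images in $sI$. Its $n$th iterate therefore has $2^n$ such branches. Compositions preserve Lipschitz continuity and global metric regularity.

Choose $2^n$ disjoint cubes $I_i\subset\operatorname{int}I$ of side $2s$. Choose similarities $\alpha_i$ of ratio $s$ with $\alpha_i(I)=I_i$, each having the orientation of the $i$th branch. By Proposition 2.3(i), we can precompose the iterate with a diffeomorphism supported in $\operatorname{int}I$ to obtain a mapping $G$ satisfying

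$$G=s\,\alpha_i^{-1}\quad\text{near }I_i\quad\text{for every }i.$$

The mapping $G$ is Lipschitzian and globally metrically regular. It is the identity near $\partial I$ and outside $I$. Define $G_0:=\mathrm{id}$ and

$$G_{k+1}:=s\,G_k\alpha_i^{-1}\ \text{ on }I_i,\qquad G_{k+1}:=G\ \text{ elsewhere}.$$

For $k\ge1$, the mapping $G_k$ coincides near each point with a copy of $G$, rescaled by the same factor in the domain and the range. So the mappings $G_k$ have a common Lipschitz constant, and they satisfy (2.1) for all small $t$ with a common constant. Furthermore,

$$\sup\|G_{k+1}-G_k\|\le s^k\sup\|G-\mathrm{id}\|.$$

They converge uniformly to a Lipschitzian mapping $F$, which satisfies (1.4) by Lemma 2.1.

We have $F\alpha_i=sF$ on $I$. Let $E=\bigcup_i\alpha_i(E)$ be the self-similar Cantor set generated by the $\alpha_i$. Then $\max_E\|F\|=s\max_E\|F\|$, and so $F=0$ on $E$. Since the cubes $I_i$ are disjoint,

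$$\dim_HE=\frac{n\log2}{\log(1/s)};$$

see [15]. This exceeds $n-\varepsilon$ when $s$ is close to $1/2$. $\square$

**Remark 5.2. (Sharpness.)** Theorem 1.1 fails for $n=1$, where continuous open mappings are injective, and for $n=2$ by [2, 11].

Dimension $n$ cannot be attained either. Let $F$ be $\mu$-Lipschitzian and satisfy (1.4). For every zero $y$ and every $t>0$ there is $y'$ with $\|F(y')\|=t$ and $\|y'-y\|\le\kappa t$. The open ball of radius $t/\mu$ about $y'$ contains no zero. Hence, for some integer $q$ depending on $\kappa\mu$, one of the $q^n$ congruent subcubes of any cube misses $F^{-1}(0)$. It follows that

$$\dim_HF^{-1}(0)\le\frac{\log(q^n-1)}{\log q}<n.$$

We conclude with the consequences for generalized equations.

**Corollary 5.3. (Lipschitzian stability without strong regularity.)** *Let $n\ge3$ and $0<\varepsilon<1$. There are generalized equations* (1.1) *with a linear base, $\nabla_xf=-\mathrm{Id}$, and a single-valued Lipschitzian maximal monotone field, whose solution maps have nonempty compact values and are globally Lipschitzian in the Hausdorff metric. Either of the following can be arranged in addition:*

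(i) *$\dim_HS(0)>n-\varepsilon$.*

(ii) *$S(0)=\{0\}$ and $f(0,y)+Q(y)=y+O(\|y\|^2)$, while $\dim_HS(x_k)>n-\varepsilon$ for a sequence $x_k\to0$. In particular, the system is not strongly regular at $(0,0)$.*

*Proof.* For (i), insert the mapping $F$ from Theorem 1.1 into (1.3).

For (ii), put $x_k:=(2^{-k},0,\dots,0)$, and let $k_0$ be large. On the disjoint cubes $x_k+4^{-k}I$, $k\ge k_0$, define

$$F_*(y):=x_k+4^{-k}F\big(4^k(y-x_k)\big),$$

and let $F_*$ be the identity elsewhere. Then $F_*$ is Lipschitzian and $F_*(y)=y+O(\|y\|^2)$. For large $k_0$ we also have $\|F_*(y)-y\|\le\|y\|/2$ everywhere, so $0$ is its only zero.

Condition (2.1) holds at the origin with $y'=tu$. Near every other point, $F_*$ is the identity or a rescaled copy of $F$. Hence $F_*$ is globally metrically regular by Lemma 2.1.

Insert $F_*$ into (1.3). Then $S(x_k)\supset x_k+4^{-k}E$. These Cantor sets converge to the origin, so $S$ has no single-valued localization around $(0,0)$. $\square$

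**Remark 5.4. (Scope of the examples.)**

(i) The solution maps in Corollary 5.3 are both Lipschitz-like and metrically regular, and their graphs are images of maximal monotone graphs under linear isomorphisms. Thus the single-valuedness principle used in [1, Section 4] does not survive linear changes of graph coordinates, even in the weaker form of countable-valuedness.

(ii) Corollary 5.3(ii) shows that differentiability at the reference solution alone does not make the nearby solutions isolated.

(iii) The construction reparametrizes the domain freely and does not preserve a gradient structure. It therefore does not decide the corresponding question for subdifferential fields, including the conjecture of [5] on metric regularity at local minimizers.
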